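# On the distribution of isometric log-ratio coordinates under a random contrast matrix: two reads can suffice for normality over rectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

The isometric log-ratio (ilr) coordinates of Dirichlet-multinomial counts are asymptotically normal when the number of classes $J$ is fixed and both the total count and the Dirichlet precision grow. We determine how far the choice of contrast matrix can lower the required total count when $J\to\infty$ and normality is measured uniformly over rectangles in all $J-1$ coordinates. For a uniformly random contrast matrix, we give necessary and sufficient conditions for a centred spherical normal approximation, assuming that the direction of the log-ratio vector has second moments of order at most $1/J$ along every unit vector. If the mean class probabilities are $O(1/J)$ and the precision diverges, however slowly, a total count of two suffices. With a total count of one, no contrast matrix gives asymptotically independent normal coordinates. With equal mean probabilities and precision much larger than $\ln^2J$, a single matrix works for every total count of at least two. In the same model, every sequential binary partition needs both the total count and the precision to be much larger than $J$.

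## 1 Introduction

The ilr transformation expresses a composition in an orthonormal basis of log-contrasts (Egozcue et al., 2003). The basis is usually built from a sequential binary partition (SBP) of the classes, and the coordinates are often modelled as normal.

Kartiosuo et al. (2024) justify this model for compound multinomial counts. In the Dirichlet-multinomial case, their result requires the total count $K$ and the precision $\alpha$ to diverge while $J$ stays fixed. They advise using a taxonomic level at which the class probabilities have a unimodal distribution, which in their model requires $\alpha>J$. They expect their conclusions to extend to high dimensions and to other contrast matrices, although their simulations show that the placement of rare classes in the partition affects the accuracy.

For fixed $J$, the basis has no bearing on convergence to a normal law. For growing $J$ it can matter, because the joint distribution function, simultaneous intervals and the largest coordinate all concern rectangles in the chosen basis. Our aim is to find how much a change of basis can gain.

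Three lines of earlier work are close to this question. First, most low-dimensional projections of a high-dimensional vector are nearly normal under mild conditions (Sudakov, 1978; Diaconis and Freedman, 1984). In bounded-Lipschitz distance, this holds in general for only about $2\ln J/\ln\ln J$ coordinates (Meckes, 2012), whereas we keep all $J-1$. Second, central limit theorems over rectangles allow many coordinates, but their error bounds vanish only when the number of summands exceeds a power of $\ln J$ (Chernozhukov et al., 2017; Aronow and Lopatto, 2026). Here the number of reads may stay bounded. Third, approximating a continuous product law on rectangles to fixed accuracy takes a number of atoms linear in the dimension (Heinrich et al., 2001; Hinrichs, 2004). Those atoms may be placed freely, whereas ours can only be rotated together.

We prove the following.

- Under a second-moment assumption, we characterise when a random contrast matrix gives a centred spherical normal approximation over rectangles. For exchangeable vectors, one matrix serves all admissible laws at once (Section 2).
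- Two reads suffice under diffuse mixing distributions. For the symmetric Dirichlet-multinomial model and a random matrix, $\ln^2J$ is the exact precision threshold for normality at all $K\ge2$ (Section 3).
- One read never gives independent normal coordinates. In the symmetric model with diverging precision, every SBP requires $\min(K,\alpha)/J\to\infty$ (Section 4).

## 2 Asymptotic normality under a random contrast matrix

Let $X$ be a vector of $J$ counts and put $d=J-1$. As in Kartiosuo et al. (2024), zeros are replaced by $0.5$. The centred log-ratio vector is then
$$
Y_j=\ell(X_j)-\frac1J\sum_{i=1}^J\ell(X_i),\qquad \ell(k)=\ln\max(2k,1).
$$
It lies in the space $\mathcal H$ of $J$-vectors with zero sum. A *contrast matrix* is a $J\times d$ matrix $V$ whose columns form an orthonormal basis of $\mathcal H$. The ilr coordinates are $V^TY$.

A *random contrast matrix* is $V=V_0U^T$, where $V_0$ is a fixed contrast matrix and $U$ is Haar distributed on the orthogonal group $O(d)$. It is drawn once, independently of the data.

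A rectangle is a product of closed intervals, which may be unbounded or single points. With $\gamma$ the standard normal law on $\mathbb R^d$, define
$$
\Delta(\zeta)=\sup_{R\text{ rectangle}}|P(\zeta\in R)-\gamma(R)|.
$$
In $\Delta(V^TY/\sigma)$ the matrix is held fixed and the probability refers to $Y$ alone. Limits are taken as $J\to\infty$, and the scale $\sigma=\sigma_J>0$ is deterministic. The two theorems below apply to random vectors in $\mathcal H$ whether or not they come from counts. All proofs are in the Appendix.

**Theorem 1.** *Let $Y\ne0$ almost surely, and let $\mu$ be the law of $\theta=Y/\|Y\|$. Assume that, for a constant $\Lambda$,*
$$
\mathrm E\langle\theta,w\rangle^2\le\Lambda/d\quad\text{for every unit vector }w. \tag{1}
$$
*For a random contrast matrix, $\Delta(V^TY/\sigma)\to0$ in probability if and only if*
$$
\Big(\frac{\|Y\|^2}{d\sigma^2}-1\Big)\ln d\to0\quad\text{in probability}, \tag{2}
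$$
*and, for every fixed $A>0$,*
$$
d\cdot\mu\{\theta':\|\theta'-\theta\|^2\le A/\ln d\}\to0\quad\text{in probability}. \tag{3}
$$

Condition (2) sharpens the concentration of the norm that is familiar from low-dimensional projections. Condition (3) has no counterpart there. It prevents a fixed share of the mass from lying in $O(d)$ caps of radius $O(1/\sqrt{\ln d})$.

For a nonzero exchangeable vector, (1) holds with $\Lambda=1$. Condition (3) can then be replaced by the requirement that no single class carries almost all of the norm. Write
$$
Q=1-\|Y\|_\infty^2/\|Y\|^2,
$$
with $Q=0$ when $Y=0$.

**Theorem 2.** *For every $\varepsilon>0$ there is $B>0$ such that, with probability tending to one, a random contrast matrix satisfies*
$$
\Delta(V^TY/\sigma)\le\varepsilon+P\Big(\Big|\frac{\|Y\|^2}{d\sigma^2}-1\Big|\ln d>\frac1B\Big)+P(Q\ln d<B) \tag{4}
$$
*simultaneously for all exchangeable $Y$ in $\mathcal H$ and all $\sigma>0$.*

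*For a given sequence of exchangeable vectors, $\Delta(V^TY/\sigma)\to0$ in probability if and only if (2) holds and*
$$
Q\ln d\to\infty\quad\text{in probability}. \tag{5}
$$

## 3 The special case of compound multinomial counts

Let $X\mid\Pi\sim\mathrm{Multinomial}(K,\Pi)$. We call the $K$ underlying draws *reads*. The first application does not need exchangeability.

**Corollary 1.** *Fix $K\ge2$. Assume that $\mathrm E\|\Pi\|^2\to0$ and $\max_{i\ne j}\mathrm E(\Pi_i\Pi_j)=O(J^{-2})$. For a random contrast matrix and $\sigma^2=K(\ln2)^2/J$,*
$$
\Delta(V^TY/\sigma)\to0\quad\text{in probability}.
$$
*The assumptions hold for $\Pi\sim\mathrm{Dirichlet}(\alpha p_1,\dots,\alpha p_J)$ with mean $p$ whenever $\max_jp_j=O(1/J)$ and $\alpha\to\infty$.*

Thus all but two counts may be zero, and every Dirichlet parameter may tend to zero. The variance here is different from the delta-method variance of Kartiosuo et al. (2024), which is designed for large counts.

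Next let $\mathrm{DM}(K,\alpha)$ denote the symmetric model, in which $\Pi\sim\mathrm{Dirichlet}(\alpha/J,\dots,\alpha/J)$. The value $\alpha=\infty$ stands for the multinomial distribution with equal probabilities.

**Corollary 2.** *Let $X\sim\mathrm{DM}(K,\alpha)$ and let $V$ be a random contrast matrix.*

*(i) If $\alpha_J/\ln^2J\to\infty$ and $d\sigma_{K,\alpha}^2$ is a median of $\|Y\|^2$, then*
$$
\sup_{K\ge2}\ \sup_{\alpha_J\le\alpha\le\infty}\Delta(V^TY/\sigma_{K,\alpha})\to0\quad\text{in probability}.
$$

*(ii) If $1\le\alpha=O(\ln^2J)$ and $K=\lceil\sqrt\alpha\rceil+1$, there is no sequence $\sigma$ for which $\Delta(V^TY/\sigma)\to0$ in probability.*

## 4 Lower bounds on the total count

The first bound shows that the number two cannot be improved. It is an explicit case of the discrepancy bound of Hinrichs (2004), for which Steinerberger (2023) gave an elementary proof.

**Proposition 1.** *Let $K=1$. For every mixing distribution, every contrast matrix and every normal law with independent nondegenerate coordinates, the probabilities of some rectangle under that law and under $V^TY$ differ by at least $(J-1)/(8J)$.*

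The second bound shows that the gain is unavailable within the usual class of bases.

**Proposition 2.** *Let $V$ be the contrast matrix of any SBP.*

*(i) The distance over rectangles between $V^TY$ and any nondegenerate normal law is at least $1-2K\max_j\mathrm E\Pi_j$.*

*(ii) Under $\mathrm{DM}(K,\alpha)$ with $\alpha\to\infty$, this distance can tend to zero only if $\min(K,\alpha)/J\to\infty$.*

## 5 Conclusion

In high dimensions, normality over rectangles depends strongly on the contrast matrix. Under the symmetric Dirichlet-multinomial model with diverging precision, most contrast matrices need two reads, while every SBP needs far more reads than classes. Unimodality of the class probabilities is unnecessary for most matrices. It is also insufficient for every SBP, as the case $\alpha=2J$ shows. Normal-looking coordinates in a dense basis therefore do not show that a sample was sequenced deeply enough.

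The restriction to rectangles matters. Distances over all balls or all convex sets are invariant under rotations, so no change of basis can reduce them. Our results are asymptotic and provide no rate of convergence. The corollaries also exclude classes whose mean probability is much larger than $1/J$, and we do not know a characterisation without assumption (1).

## Appendix

**Notation.** We identify $\mathcal H$ with $\mathbb R^d$ through $V_0$, so that $V^TY=UY$. The rows of $U$ are $u_1,\dots,u_d$. Given $U$, let $\nu$ be the law of $\sqrt d\,U\theta$ for $\theta\sim\mu$. Let $\omega$ be the uniform law on the sphere of radius $\sqrt d$, and let $\bar\Phi$ be the standard normal upper tail. We apply $\Delta$ to laws as well as to vectors. The symbols $C$, $\lesssim$ and $\gtrsim$ involve absolute constants only.

We use Nazarov's inequality: moving the endpoints of a rectangle by at most $h$ changes its $\gamma$-measure by at most $Ch\sqrt{\ln d}$ (Nazarov, 2003; Chernozhukov et al., 2017, Lemma A.1). For arbitrarily dependent vectors $\zeta,\zeta'$, it gives
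$$
\Delta(\zeta')\le\Delta(\zeta)+P(\|\zeta'-\zeta\|_\infty>h)+Ch\sqrt{\ln d}. \tag{6}
$$
Also $P(\|\zeta\|_\infty>2\sqrt{\ln d})\le\Delta(\zeta)+2/d$. Hence, for any random scalar $\varrho$ and any $s>0$,
$$
\Delta(\varrho\zeta)\le2\Delta(\zeta)+P(|\varrho-1|\ln d>s)+Cs+2/d. \tag{7}
$$
Normalising a standard normal vector shows that $\Delta(\omega)\to0$.

The first lemma says that $\nu$ obeys the Chernoff bounds of an independent sample of size $d/(2\Lambda)$. It is a form of the Brascamp–Lieb inequalities of Carlen et al. (2004) and Barthe et al. (2011). We include their heat-flow argument.

**Lemma 1.** *Assume (1) and put $N=d/(2\Lambda)$. For a Borel set $E$ with $b=\omega(E)$ and any $s>0$,*
$$
P(|\nu(E)-b|>s)\le2e^{-2Ns^2},\qquad P(\nu(E)>s)\le(2b^s)^N.
$$

*Proof.* We show that, for bounded measurable $f$ on the sphere,
$$
\mathrm E\exp\Big(N\int f\,d\nu\Big)\le\Big(\int e^f\,d\omega\Big)^N. \tag{8}
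$$
By approximation we may assume that $f$ is smooth. By composing $f$ with a reflection, it suffices to treat $U$ uniform on $SO(d)$.

Give $SO(d)$ the Hilbert–Schmidt metric. Its heat flow is bi-invariant, so it takes $U\mapsto e^{f(\sqrt dU\theta)}$ to a function $e^{f_{t,\theta}(U)}$ that still depends only on $U\theta$. Put $F_t=N\int f_{t,\theta}\,d\mu$. The heat equation and integration by parts give
$$
\frac{d}{dt}\mathrm Ee^{F_t}=\mathrm E\,e^{F_t}\Big(N\int\|\nabla f_{t,\theta}\|^2d\mu-\|\nabla F_t\|^2\Big).
$$
For an antisymmetric matrix $M$, the derivative of $f_{t,\theta}(Ue^{sM})$ at $s=0$ has the form $\langle w_\theta,M\theta\rangle$ with $w_\theta\perp\theta$. Thus $\|\nabla f_{t,\theta}\|^2=\|w_\theta\|^2/2$.

By (1), $\int\|M\theta\|^2d\mu\le(\Lambda/d)\|M\|_{HS}^2$. The Cauchy–Schwarz inequality therefore gives
$$
\|\nabla F_t\|^2\le\frac{N^2\Lambda}{d}\int\|w_\theta\|^2d\mu=N\int\|\nabla f_{t,\theta}\|^2d\mu.
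$$
So $\mathrm Ee^{F_t}$ is nondecreasing. Its limit as $t\to\infty$ is the right side of (8).

Taking $f$ to be a multiple of $1_E$ and using Hoeffding's lemma gives the first bound. For $b>0$, taking $f=\ln(1/b)1_E$ gives the second. The case $b=0$ follows from $\mathrm E\nu(E)=b$. ∎

The *tail masses* of a rectangle $\prod_k[a_k,b_k]$ are the numbers $\bar\Phi(-a_k)$ and $\bar\Phi(b_k)$. For $0<\varepsilon<1/4$, put
$$
H=\ln(1/\varepsilon)+2,\qquad L=H/\varepsilon+2.
$$
For a set $I$ of $s$ coordinates, let $\mathcal N_I$ consist of the nonempty rectangles that constrain only $I$ and whose tail masses are multiples of $\varepsilon/s$ with sum at most $H$.

**Lemma 2.** *We have $|\mathcal N_I|\le2^{Ls}$. Every rectangle $R$ that constrains only $I$ satisfies*
$$
|\nu(R)-\gamma(R)|\le3\varepsilon+\max_{R'\in\mathcal N_I}|\nu(R')-\gamma(R')|.
$$

*Proof.* There are at most $2^{Hs/\varepsilon+2s}$ lists of $2s$ nonnegative integers with sum at most $Hs/\varepsilon$.

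If the tail masses of $R$ sum to at most $H-1$, round them up and down. This places $R$ between two members of $\mathcal N_I\cup\{\varnothing\}$ whose $\gamma$-measures differ by at most $2\varepsilon$.

Otherwise, remove constraints until the sum lies in $(H-2,H-1]$. The enlarged rectangle has $\gamma$-measure at most $e^{2-H}=\varepsilon$, and the first case applied to it proves the claim. ∎

Lemma 1 alone cannot handle all $2^{Ld}$ rectangles, as Proposition 1 shows. The next lemma supplies the extra concentration and is the main step.

**Lemma 3.** *Given $\Lambda$ and $0<\varepsilon<1/4$, there are $A,\delta,c>0$ and $d_0$ with the following property. If $d\ge d_0$, $\mu$ satisfies (1), and*
$$
(\mu\otimes\mu)\{\|\theta-\theta'\|^2\le A/\ln d\}\le\delta/d, \tag{9}
$$
*then $P(\Delta(\nu)>17\varepsilon)\le e^{-cd}$.*

*Proof.* All constants below depend only on $\Lambda$ and $\varepsilon$, and $d$ is taken large in terms of them.

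*Step 1: rectangles with few constraints.* Choose $0<\kappa\le\varepsilon/(3H)$ so small that, with $m=\lceil\kappa d\rceil$,
$$
\binom d{2m}2^{2Lm}\le e^{\varepsilon^2d/(2\Lambda)}.
$$
Use Lemmas 1 and 2 together with $\Delta(\omega)\le\varepsilon$. Outside an event of probability at most $2e^{-\varepsilon^2d/(2\Lambda)}$,
$$
|\nu(R)-\gamma(R)|\le5\varepsilon\quad\text{whenever $R$ constrains at most $2m$ coordinates}. \tag{10}
$$

*Step 2: distances survive projection.* Call a vector $w$ *spread* if every set of $m$ of its coordinates has sum of squares at least $c_0^2\|w\|^2$. By chi-square Chernoff bounds, a standard normal vector fails to be spread with probability at most
$$
P(\chi_d^2>6d)+2^dP(\chi_m^2<6c_0^2d)\le e^{-3d/2}+2^d(6ec_0^2/\kappa)^{m/2}.
$$
Fix $c_0>0$ so that this is at most $e^{-d}$. By Markov's inequality, outside an event of probability at most $e^{-d/2}$,
$$
(\mu\otimes\mu)\{U(\theta-\theta')\text{ is not spread}\}\le e^{-d/2}. \tag{11}
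$$

*Step 3: exposing one row.* Fix $R=\prod_k[a_k,b_k]$ in $\mathcal N_{\{1,\dots,d\}}$. Let $p_k$ be the sum of the two tail masses of coordinate $k$. Relabel the rows so that $p_1\ge\dots\ge p_d$, which preserves the Haar law. For $k>m$ we have $p_k\le D/d$, where $D=H/\kappa$.

Define the following sets of directions:
$$
\begin{aligned}
F_k&=\{\theta:\sqrt d\langle u_k,\theta\rangle\notin[a_k,b_k]\},\qquad S_k=(F_1\cup\dots\cup F_k)^c,\\
G_k&=\Big\{\theta:\Big|d\sum_{i\le l}\langle u_i,\theta\rangle^2-l\Big|\le d^{2/3}\text{ for all }l\le k\Big\}.
\end{aligned}
$$
For $m<k\le d-m$, put $E=S_{k-1}\cap G_{k-1}$. Call $k$ *exceptional* if
$$
|\mu(E\cap F_k)-p_k\mu(E)|>\varepsilon/d.
$$
Let $P_k$ be the projection onto the orthogonal complement of $u_1,\dots,u_{k-1}$. Let $\mathcal P_k$ be the event
$$
(\mu\otimes\mu)\{\|P_k(\theta-\theta')\|<c_0\|\theta-\theta'\|\}\le e^{-d/2}.
$$
This event depends only on the earlier rows and is implied by (11).

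Put $\eta=2^{-(L+2)/\kappa^2}$. We claim that $A$ and $\delta$ can be chosen so that
$$
P(k\text{ is exceptional}\mid u_1,\dots,u_{k-1})\le\eta\quad\text{on }\mathcal P_k. \tag{12}
$$

Condition on the earlier rows. Then $u_k=g/\|g\|$, with $g$ standard normal in the range of $P_k$, which has dimension $n=d-k+1>\kappa d$. For $\theta\in E$ we have $|d\|P_k\theta\|^2-n|\le d^{2/3}$. Write $\hat\theta=P_k\theta/\|P_k\theta\|$. With conditional probability $1-o(1)$ we have $|\|g\|^2-n|\le d^{2/3}$, and then
$$
\sqrt d\langle u_k,\theta\rangle=(1+O(d^{-1/3}))\langle g,\hat\theta\rangle\quad\text{for all }\theta\in E.
$$

Each nonzero tail mass of coordinate $k$ lies in $[\varepsilon/d,D/d]$. Multiplying its endpoint by $1\pm d^{-1/4}$ changes it by a factor $1+o(1)$. On the event just described, each tail's contribution to $\mu(E\cap F_k)$ therefore lies between two variables of the form
$$
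W=\mu\{\theta\in E:\pm\langle g,\hat\theta\rangle>t\},\qquad p:=\bar\Phi(t)\in[\varepsilon/(2d),2D/d].
$$
Their means differ by $o(1/d)$ from the tail mass times $\mu(E)$. By Chebyshev's inequality for these at most four variables, (12) follows once $d^2\operatorname{Var}W\le\eta\varepsilon^2/128$.

Put $\rho=\langle\hat\theta,\hat\theta'\rangle$. Then $\operatorname{Var}W=\iint_{E\times E}\psi(\rho)\,d\mu\,d\mu$, where
$$
\psi(\rho)=\int_0^\rho\frac{e^{-t^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr
$$
is the covariance of the two normal tail indicators. Since $\|P_k\theta\|^2\ge\kappa/2$ on $E$, assumption (1) gives
$$
\iint_{E\times E}\rho^2\,d\mu\,d\mu\le\Lambda'/d,\qquad\Lambda'=2\Lambda/\kappa.
$$
Note that $t^2\sim2\ln d$ and that $\psi(\rho)\le0$ for $\rho\le0$. With $A'=c_0^2A/4$, split the positive values of $\rho$ into four ranges.

1. For $\rho\le t^{-2}$, we have $\psi(\rho)\le\rho e^{1-t^2}$. The contribution is at most $d^{-5/2+o(1)}$.
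2. Pairs with $t^{-2}<\rho\le1/2$ have mass at most $\Lambda't^4/d$, and $\psi(\rho)\le e^{-2t^2/3}$. The contribution is at most $d^{-7/3+o(1)}$.
3. Pairs with $1/2<\rho\le1-A'/\ln d$ have mass at most $4\Lambda'/d$. Considering the sum of the two normal variables, and using that $e^{x^2/2}\bar\Phi(x)$ decreases, we get
$$
\psi(\rho)\le\bar\Phi\big(t\sqrt{2/(1+\rho)}\big)\le pe^{-t^2(1-\rho)/4}\le pe^{-A'/4}.
$$
4. If $\rho>1-A'/\ln d$, then $\|P_k(\theta-\theta')\|^2\le4A'/\ln d$, because the two projected norms differ by $O(d^{-1/3})$. By $\mathcal P_k$ and (9), these pairs have mass at most $2\delta/d$. For them, $\psi(\rho)\le p$.

Altogether,
$$
d^2\operatorname{Var}W\le8D\Lambda'e^{-A'/4}+4D\delta+o(1),
$$
uniformly in $\mu$, $R$ and $k$. Taking $A$ large and $\delta$ small proves (12).

*Step 4: all rectangles.* By successive conditioning, the probability that (11) holds and more than $\kappa^2d$ indices are exceptional is at most
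$$
2^d\eta^{\kappa^2d}=2^{-(L+1)d}.
$$
For fixed $\theta$, Kolmogorov's maximal inequality for squared normal variables gives $P(\theta\notin G_d)\to0$. The second bound of Lemma 1 then gives
$$
P\{\mu(G_d^c)>\varepsilon/(H+1)\}\le2^{-(L+1)d}.
$$
Take a union bound over $\mathcal N_{\{1,\dots,d\}}$. Outside an exponentially unlikely event, (10) holds, and every $R$ in this family has at most $\kappa^2d$ exceptional indices and satisfies $\mu(G_d^c)\le\varepsilon/(H+1)$.

For such an $R$, put $e_k=p_k\mu(S_{k-1})-\mu(S_{k-1}\cap F_k)$. Then $\mu(S_k)=(1-p_k)\mu(S_{k-1})+e_k$. Since $\nu(R)=\mu(S_d)$ and $\gamma(R)=\prod_k(1-p_k)$, applying (10) to the first $m$ constraints gives
$$
|\nu(R)-\gamma(R)|\le5\varepsilon+\sum_{k>m}|e_k|.
$$

Let $T$ consist of the exceptional indices and the last $m$ indices. Then $|T|\le2m$ and
$$
\sum_{k\in T}p_k\le\kappa H+Hm/d\le\varepsilon.
$$
The sets $S_{k-1}\cap F_k$ are disjoint, so (10) gives
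$$
\sum_{k\in T}|e_k|\le\varepsilon+\mu\Big(\bigcup_{k\in T}F_k\Big)\le7\varepsilon.
$$
For the other indices, split $S_{k-1}$ along $G_{k-1}$ and use disjointness again:
$$
\sum_{k>m,\ k\notin T}|e_k|\le\varepsilon+(H+1)\mu(G_d^c)\le2\varepsilon.
$$
Thus $|\nu(R)-\gamma(R)|\le14\varepsilon$, and Lemma 2 completes the proof. ∎

**Proof of Theorem 1.**

*Sufficiency.* Fix $\varepsilon$ and take $A,\delta$ from Lemma 3 with $2\Lambda$ in place of $\Lambda$. Condition $\mu$ on the set where the quantity in (3) is at most $\delta/2$. This set has mass tending to one, so the conditional law is eventually at most $2\mu$ and satisfies the hypotheses of the lemma. Hence $\Delta(\nu)\to0$ in probability. Now apply (7) with $\varrho=\|Y\|/(\sigma\sqrt d)$.

*Necessity of (2).* After averaging over $U$, the vector $UY/\sigma$ has the law of $\varrho\Theta$, where $\Theta\sim\omega$ is independent of $\varrho$. Both $\Delta(\Theta)$ and $\Delta(\varrho\Theta)$ tend to zero.

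Let $b_d\sim\sqrt{2\ln d}$ be the usual centring for the maximum of $d$ standard normal variables. Then $\Gamma_d=b_d(\max_k\Theta_k-b_d)$ and $\varrho\Gamma_d+b_d^2(\varrho-1)$ both converge to the Gumbel law. It follows that $b_d^2(\varrho-1)$ is tight, and that each of its limit laws leaves the Gumbel law unchanged under convolution. The Gumbel characteristic function has no zeros, so every such limit is zero. This proves (2).

*Necessity of (3).* By (2) and (7), $\Delta(\nu)\to0$ in probability. Fix $x>0$, choose $t$ with $\bar\Phi(t)=x/d$, and put
$$
F_k=\{\theta:\sqrt d\langle u_k,\theta\rangle>t\},\qquad W_k=d\,\mu(F_k).
$$
Writing $u_k=g/\|g\|$ and using $P(|\|g\|^2-d|>d^{2/3})=o(1/d)$, we find $\mathrm EW_k\to x$.

We claim that $W_1\to x$ in $L^1$. Otherwise, along a subsequence, $P(W_1<x-\beta)\ge\beta$ for some $\beta>0$. With probability at least $\beta/2$, at least $\beta d/2$ indices then satisfy $W_k<x-\beta$. Take $\lfloor\kappa d\rfloor$ of them, where $\kappa=\min(\beta/2,\beta/x^2)$, and bound these coordinates above by $t$. This rectangle has $\nu$-measure at least $1-\kappa(x-\beta)$. Its $\gamma$-measure tends to $e^{-\kappa x}\le1-\kappa x+\kappa\beta/2$, a contradiction. The claim implies that
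$$
\int d\cdot P(\theta\in F_1,\ W_1>2x)\,\mu(d\theta)=\mathrm E[W_1;\,W_1>2x]\to0. \tag{13}
$$

Suppose that (3) fails. Along a subsequence, for some $A,\beta>0$, the cap in (3) has mass at least $\beta/d$ for a set of $\theta$ of mass at least $\beta$.

Write a point of this cap as $\theta'=\rho\theta+\sqrt{1-\rho^2}\,w$, with $w$ a unit vector orthogonal to $\theta$. We have $1-\rho\le A/(2\ln d)$, and eventually $t^2\le2\ln d$. Therefore $\theta\in F_1$ and $\sqrt d\langle u_1,w\rangle>\sqrt A$ together imply $\theta'\in F_1$. Given $\theta\in F_1$, we have $\langle u_1,\theta\rangle\to0$ in probability, so $\sqrt d\langle u_1,w\rangle$ is asymptotically standard normal. Hence, for large $d$,
$$
P(\theta'\in F_1\mid\theta\in F_1)\ge c_A:=\bar\Phi(\sqrt A)/2.
$$
Given $\theta\in F_1$, the set $F_1$ thus contains at least a fraction $c_A/2$ of the cap's mass with probability at least $c_A/2$. In that case $W_1\ge\beta c_A/2$. Choosing $x<\beta c_A/4$ contradicts (13). ∎

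**Proof of Theorem 2.** Take $A,\delta$ from Lemma 3 with $\Lambda=1$, and let $B\ge9A$. Call a unit vector $y\in\mathcal H$ *admissible* if $1-\|y\|_\infty^2\ge B/\ln d$. Let $\mu_y$ be the law of a uniformly random permutation $\pi y$ of its entries. It satisfies (1) with $\Lambda=1$.

*One admissible vector.* Order the entries by decreasing absolute value and pair consecutive ones. Form two halves by sending one member of each pair to each half, with any leftover entry going to either. Each half has sum of squares at least $(1-\|y\|_\infty^2)/2$.

Under random assignments, the difference between the sums of the two halves has second moment at most $2$. Since the total is zero, some assignment makes both sums at most $1$ in absolute value. For large $d$, each half then has squared norm at least $4A/\ln d$ after subtracting its own mean.

Condition on the sets of positions to which $\pi$ sends the halves. The permutations within the halves are independent. If $\pi y$ lies within $\sqrt{A/\ln d}$ of a given vector, each centred half has squared cosine at least $3/4$ with a given direction. For a half of size $n$, this squared cosine has mean $1/(n-1)$. By Markov's inequality and independence, the probability is $O(J^{-2})$. Thus (9) holds and Lemma 3 applies to $\mu_y$.

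*All admissible vectors.* Put $r=\ln^{-2}d$. Partition $[-1,1]$ into $[-r/\sqrt J,r/\sqrt J]$ and $O(\ln^3d)$ intervals, on each of which the absolute value varies by a factor of at most $1+r$. The entries of $y$ have $\exp(O(\ln^4d))$ possible histograms on this partition. Choose one admissible representative for each histogram that occurs. With probability tending to one, the conclusion of Lemma 3 holds for all representatives.

Up to a permutation, every admissible $y$ differs from its representative by some $z\in\mathcal H$ with $\|z\|\le3r$. Also, with probability tending to one, all entries of $\sqrt d\,V$ are bounded in absolute value by $b=3\sqrt{\ln d}$.

Each coordinate of $\sqrt d\,V^T\pi z$ has mean zero. Reveal the positions of the $z_j$ in decreasing order of $|z_j|$. A transposition coupling bounds the resulting martingale increments by $4b|z_j|$. Azuma's inequality gives
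$$
P\big(\|\sqrt d\,V^T\pi z\|_\infty>\ln^{-3/4}d\big)\le2d\exp(-\ln^{3/2}d/C)\to0.
$$
By (6), $\Delta(\sqrt d\,V^T\pi y)\le18\varepsilon$ for all admissible $y$ simultaneously, with probability tending to one.

Given its unordered entries, an exchangeable $Y$ is a uniform permutation of a fixed vector. When neither event in (4) occurs, (7) bounds the conditional distance by $36\varepsilon+C/B+2/d$. Averaging, enlarging $B$ and rescaling $\varepsilon$ proves (4). Sufficiency of (2) and (5) follows.

*Necessity.* Convergence forces $P(Y=0)\to0$, so we may condition on $Y\ne0$ and apply Theorem 1. This gives (2) and (3).

Suppose that $P(Q\ln d\le B')\ge\beta>0$ along a subsequence. On this event, $\theta$ is within $\sqrt{2B'/\ln d}$ of a signed coordinate vector of $\mathbb R^J$. By exchangeability, for one of the two signs, each of the $J$ disjoint neighbourhoods has mass at least $\beta/(2J)$. This contradicts (3) with $A=8B'$. ∎

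**Proof of Corollary 1.** The probability that two reads share a class is at most $K^2\mathrm E\|\Pi\|^2\to0$. We may therefore condition on the reads occupying a set $S$ of $K$ distinct classes. Then
$$
Y=(\ln2)\big(1_S-(K/J)\mathbf 1\big),\qquad\|Y\|^2=K(\ln2)^2(1-K/J),
$$
so (2) holds.

The assumption on $\mathrm E(\Pi_i\Pi_j)$ gives $P(i,j\in S)=O(J^{-2})$ for $i\ne j$. Summing over $i$ gives $P(j\in S)=O(J^{-1})$. For $w\in\mathcal H$ we have $\langle1_S,w\rangle^2\le K\sum_{j\in S}w_j^2$, which proves (1). Different sets $S$ give directions at distance at least $\sqrt{2/K}$, and each set has probability $O(J^{-2})$. This proves (3).

For the Dirichlet law, $\mathrm E(\Pi_i\Pi_j)\le p_ip_j$ when $i\ne j$, and $\mathrm E\|\Pi\|^2\le\max_jp_j+1/(\alpha+1)$. ∎

**Lemma 4.** *Let $\xi\mid\lambda\sim\mathrm{Poisson}(\lambda)$, where $\lambda=mG/a$ and $G\sim\mathrm{Gamma}(a,1)$, with $\lambda=m$ if $a=\infty$. Put $W=\ell(\xi)$, $\tau=\operatorname{Var}W$ and $q=\min(1,m,a)$. Then*
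$$
\mathrm E(W-\mathrm EW)^4\lesssim\tau^2/q.
$$

*Proof.* Suppose first that $m\le\min(a,3)$. Then $P(\xi=0)\ge e^{-3}$ and $P(\xi=1)=P(\xi=0)\,m/(1+m/a)\gtrsim m$. So $\tau\gtrsim m$, while $\mathrm EW^4\lesssim\mathrm E\xi=m$. This proves the bound in this case.

Now let $m>\min(a,3)$. Put $T=\ln(2\lambda)$, $T_+=\max(T,0)$ and $v=\min(\lambda,1/\lambda)$. We have
$$
\mathrm E[(W-T_+)^2\mid\lambda]\lesssim v\lesssim\operatorname{Var}(W\mid\lambda),\qquad
\mathrm E[(W-T_+)^4\mid\lambda]\lesssim\min(\lambda,\lambda^{-2}).
$$
For small $\lambda$, these follow from $\ell(k)^2+\ell(k)^4\lesssim k$ and $P(\xi=1\mid\lambda)\sim\lambda$. For large $\lambda$, the upper bounds follow from $|\ln(k/\lambda)|\le2|k-\lambda|/\lambda$ for $k\ge\lambda/2$ and from $P(\xi<\lambda/2\mid\lambda)\le e^{-\lambda/8}$. The lower bound follows from the delta method and Fatou's lemma. Continuity covers intermediate $\lambda$.

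Consequently $\mathrm Ev\lesssim\tau$ and $\operatorname{Var}T_+\lesssim\tau$. We next show that
$$
\mathrm E(W-T_+)^4\lesssim\tau^2/q,\qquad\beta:=P(T>0)\gtrsim q.
$$

- If $a\ge3$, then $m>3$, and $\lambda/m\in[1/4,7/4]$ with probability at least $2/5$. Thus $\tau\gtrsim1/m$ and $\beta\gtrsim1$. Also $\mathrm E\lambda^{-2}\lesssim m^{-2}$.
- If $a<3$, then $m>a$. The events $G\le1$ and $G\ge2$ have probabilities $\gtrsim1$ and $\gtrsim a$, and $T_+$ differs by at least $\ln2$ between them. Thus $\tau\gtrsim a$ and $\beta\gtrsim a$. Also $\mathrm E(W-T_+)^4\lesssim\mathrm Ev\lesssim\tau$.

It remains to bound the fourth central moment of $T_+$, which is zero if $a=\infty$. Otherwise $T$ has a log-concave density. A log-concave variable $Z$ satisfies $\mathrm EZ^4\lesssim(\mathrm EZ^2)^2$, and its density is at most $(\operatorname{Var}Z)^{-1/2}$ (Lovász and Vempala, 2007).

If $\beta\le1/2$, apply the first fact to $T$ conditioned on $T>0$:
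$$
\mathrm ET_+^4\lesssim(\mathrm ET_+^2)^2/\beta\le4(\operatorname{Var}T_+)^2/\beta\lesssim\tau^2/q.
$$
If $\beta>1/2$, the $0.6$ and $0.8$ quantiles of $T$ are positive and at least $0.2\sqrt{\operatorname{Var}T}$ apart. Hence $\operatorname{Var}T\lesssim\operatorname{Var}T_+$. Since $T_+$ is a 1-Lipschitz function of $T$, its fourth central moment is $\lesssim(\operatorname{Var}T)^2\lesssim\tau^2$. ∎

**Proof of Corollary 2.** (i) By (4), it suffices to verify (2) and (5) along every sequence with $K\ge2$ and $\alpha/\ln^2J\to\infty$. If (2) holds for some scale, it holds for the median scale.

Take $m=K/J$ and $a=\alpha/J$ in Lemma 4. Then $X$ has the law of $J$ independent copies of $\xi$ conditioned on having sum $K$. The unconditioned sum has variance $s^2=K(1+K/\alpha)$. By Stirling's formula, it equals $K$ with probability $\gtrsim1/s$.

A sum of at least $J/3$ copies is negative binomial with shape $a'\ge2$ and variance $v'\ge s^2/3$. Its characteristic function has modulus
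$$
\big(1+2v'(1-\cos t)/a'\big)^{-a'/2}\le\big(1+v'(1-\cos t)\big)^{-1},
$$
and the bound persists in the Poisson case $a'=\infty$. By Fourier inversion, its point probabilities are $\lesssim1/s$.

Hence any $\lceil J/2\rceil$ entries of $X$ have a bounded density with respect to independent copies of $\xi$. Splitting the classes into two halves gives
$$
\mathrm E\Big(\sum_jf(X_j)-J\,\mathrm Ef(\xi)\Big)^2\lesssim J\operatorname{Var}f(\xi),\qquad\mathrm E|f(X_j)|\lesssim\mathrm E|f(\xi)|. \tag{14}
$$
Passing to subsequences leaves two cases.

*Case $K/\ln^2J\to\infty$.* Here $Jq=\min(J,K,\alpha)$ is much larger than $\ln^2J$. Apply (14) to the first, second and fourth powers of $\ell-\mathrm EW$. With Lemma 4, this gives
$$
\|Y\|^2=J\tau\big(1+O_P((Jq)^{-1/2})\big),\qquad\mathrm E\|Y\|_\infty^4\lesssim(J\tau)^2/(Jq).
$$
Both (2) and (5) follow.

*Case $K=O(\ln^2J)$.* Put $f(k)=\ell(k)^2-k(\ln2)^2$ and $r=1/J+1/\alpha$. Then $|f(k)|+f(k)^2\lesssim k(k-1)$ and $J\,\mathrm E\xi(\xi-1)=K^2r=o(K)$. By (14),
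$$
\|Y\|^2=K(\ln2)^2+J\,\mathrm Ef(\xi)+O_P(K\sqrt r)+O(K^2/J),
$$
where $J\,\mathrm Ef(\xi)=o(K)$. Since $\sqrt r\ln J\to0$, this proves (2).

If $K\to\infty$, condition (5) follows from $\|Y\|_\infty\le\ln(2K)$. If $K$ is bounded, the reads occupy distinct classes with probability tending to one, and then $Q\ge1/2$.

(ii) The reads occupy distinct classes with probability
$$
\prod_{i=0}^{K-1}\frac{\alpha(1-i/J)}{\alpha+i},
$$
which is bounded away from zero. The probability that exactly one pair of reads shares a class is this number times
$$
\binom K2\frac{1+\alpha/J}{\alpha(1-(K-1)/J)}\ge\frac12.
$$
On these two events, $\|Y\|^2/(\ln2)^2$ equals $K-K^2/J$ and $K+2-K^2/J$, respectively. Since $K=O(\ln J)$, condition (2) fails for every $\sigma$. Theorem 2 now gives the claim. ∎

**Proof of Proposition 1.** The law of $V^TY$ has at most $J$ atoms. Transform each coordinate by its normal distribution function, so that the normal law becomes uniform on $[0,1]^d$.

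Consider the boxes $\prod_k[0,2^{-i_k/J}]$, starting with all $i_k=0$. Whenever increasing a single $i_k$ by one removes an atom from the box, make that increase. This happens at most $J$ times, so the final box has volume at least $1/2$.

Now increase every $i_k$ by one. No atom is removed, but the volume falls by at least $(1-2^{-d/J})/2\ge d/(4J)$. One of the two boxes therefore has error at least $d/(8J)$. ∎

**Proof of Proposition 2.** Every SBP contains a split between two single classes $i$ and $j$. Up to sign, its coordinate is $(\ell(X_i)-\ell(X_j))/\sqrt2$. This coordinate is zero with probability at least
$$
P(X_i=X_j=0)=\mathrm E(1-\Pi_i-\Pi_j)^K\ge1-K\,\mathrm E(\Pi_i+\Pi_j).
$$
A nondegenerate normal law gives that event probability zero, which proves (i).

For (ii), convergence requires $\mathrm E(1-\Pi_i-\Pi_j)^K\to0$. By Jensen's inequality, $(1-2/J)^K\to0$, so $K/J\to\infty$. It also requires $K(\Pi_i+\Pi_j)\to\infty$ in probability.

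Write $\Pi_l=G_l/\sum_hG_h$, with independent $G_l\sim\mathrm{Gamma}(a,1)$ and $a=\alpha/J$. Since $\sum_hG_h/\alpha\to1$, we have $K(G_i+G_j)/\alpha\to\infty$ in probability. The two summands are independent and identically distributed, so each diverges. Consequently $X_l/(K\Pi_l)\to1$ in probability for $l=i,j$, and
$$
\ell(X_i)-\ell(X_j)=\ln(G_i/G_j)+o_P(1).
$$

Suppose that $a\to a_0<\infty$ along a subsequence. In distribution, $G_l=G_l'e^{-E_l/a}$, where $G'_l\sim\mathrm{Gamma}(1+a,1)$ and $E_l$ is an independent standard exponential variable. Thus $a(\ell(X_i)-\ell(X_j))$ converges in distribution to the sum of the Laplace variable $E_j-E_i$ and an independent variable. This limit is nondegenerate and lacks some exponential moments, so it is not normal. By convergence of types, this contradicts the normal approximation. Hence $\alpha/J\to\infty$. ∎
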